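# A BOUNDED NEWTON ITERATION WITH RANDOM STEP LENGTHS SOLVES GENERIC REAL POLYNOMIAL SYSTEMS OF ODD DEGREE

Claude

*Autonomous unpublished manuscript*

Descent methods, such as the sequential quadratic programming method of Burke and Han, can end at an infeasible stationary point of a feasible problem. We show that, for generic systems of $n\ge2$ real polynomial equations of odd degree $p\ge3$ in $n$ unknowns, a random choice of the step length removes this failure. The Newton direction is cut off at a length proportional to $(1+\|x\|^2)^{1/2}$. The step lengths $\lambda$ are independent and identically distributed, with a positive density on the whole real line and $\mathbb E|\lambda-1|<1$. From every starting point with a nonsingular Jacobian, the iterates then converge to a solution with probability one. Gaussian noise of arbitrarily small variance suffices. For even $p\ge4$ the same holds for generic solvable systems when $n$ is a power of two, but it fails for $n=7$ and large $p$. No bound on the number of iterations is obtained.

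*Key words:* Newton's method, sequential quadratic programming, infeasible stationary points, random step lengths, polynomial systems.

## 1. Introduction

This paper concerns the attainment of feasibility in the nonlinear program

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g(x)\le0,\quad h(x)=0. \tag{1.1}$$

Burke and Han [4] made the sequential quadratic programming (SQP) method well defined everywhere by relaxing the linearized constraints and bounding the search direction. They proved that a bounded sequence of their iterates has a cluster point of one of three kinds: a Kuhn–Tucker point, a feasible point violating the Mangasarian–Fromovitz condition, or an infeasible stationary point of the constraint violation $\phi$.

The third outcome can occur on feasible and regular problems. It is already present when the constraints are $n$ equations $h(x)=0$. In that case the classical SQP direction is the Newton direction

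$$d(x):=-h'(x)^{-1}h(x). \tag{1.2}$$

Descent on $\|h\|$ can be trapped by a local minimizer. A line search along (1.2) can also stall at a singular point that is not stationary (Powell [13]; Byrd, Marazzi and Nocedal [5]). Unit steps can be attracted to a cycle. We ask whether the direction (1.2) is at fault in these failures, or only the rule for the step length.

For complex polynomials, questions of this kind go back to Smale [18], who asked for iterations that converge for almost all polynomials and starting points. McMullen [11] proved that no iteration given by a complex rational formula does so in one variable and degree at least four. Shub and Smale [16] showed that such iterations exist if complex conjugation is allowed. The work closest to ours is that of Sumi [19], to whom we owe the idea of random step lengths. For every complex polynomial in one variable, he proved that Newton's method with suitable random complex step lengths converges almost surely from all but finitely many starting points.

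Real systems in several variables raise two new difficulties. The function $\|h\|$ can have nonzero local minima that persist under perturbation. Moreover, a random step length explores only one line in $\mathbb R^n$. The classical global methods follow curves (Branin [2], Smale [17], Hirsch and Smale [7], Chow, Mallet-Paret and Yorke [6]), and a Newton curve from an arbitrary starting point need not reach a solution (Brent [3]). Random restarts give almost sure convergence by sampling the whole space. Huynh and Engquist [9] have recently proved almost sure convergence of a randomized Newton method for minimization on a torus. We know of no global result for real systems in several variables in which only the step length is random.

We prove such a result for generic systems of degree $p\ge3$, with a bound on the direction and with noise supported on the whole line (Theorem 6.1). It covers real systems of odd degree, solvable real systems whose dimension is a power of two, and complex systems with complex noise. In the real cases it rests on a geometric fact: almost any two points can be joined by $n$ Newton steps of suitable real lengths (Theorem 4.1). Some restriction on degree or dimension is necessary (Theorem 7.1). The results are qualitative, and we do not claim that the method is faster than random restarts.

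The algorithm is stated in Section 2. Section 3 establishes the generic properties that we need, and Section 4 determines which points Newton steps can reach. Section 5 treats singular Jacobians and large iterates. Section 6 contains the convergence theorem and a consequence for (1.1). Two examples follow in Section 7.

We use the following notation.

- Throughout, $n\ge2$, $p\ge3$, and $\mathbb F$ is $\mathbb R$ or $\mathbb C$.
- $\mathcal P$ is the space of polynomial maps $h:\mathbb F^n\to\mathbb F^n$ of degree at most $p$, and $h_p$ is the homogeneous part of $h$ of degree $p$.
- A property holds for *generic* $h$ if it holds outside a proper algebraic subset of $\mathcal P$. A property of generic complex $h$ also holds for generic real $h$.
- Norms are Euclidean, and $\langle x\rangle:=(1+\|x\|^2)^{1/2}$.
- $\Omega:=\{x\in\mathbb F^n:\det h'(x)\ne0\}$, and $\Omega_{\mathbb C}$ is the corresponding subset of $\mathbb C^n$.
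- $\mathbb P^n$ and $\mathbb{RP}^n$ are the complex and real projective spaces. A nonzero vector and the point it represents have the same name.

We use standard facts about algebraic sets [15], semialgebraic sets [1] and Stiefel–Whitney classes [12]. One fact recurs: a complex algebraic cone that meets an $r$-dimensional linear subspace only at $0$ has codimension at least $r$.

## 2. The model algorithm

*Initialization:* Choose $x_0\in\Omega$ and $\beta\ge1$. Choose a random variable $\xi$ in $\mathbb F$ that has an almost everywhere positive density and satisfies $\mathbb E|\xi|<1$. Let either $\omega\equiv1$ or $\omega(x):=\min\{1,\|h(x)\|\}$.

Given $x_k$, compute $x_{k+1}$ in three steps.

(1) Compute the Newton direction $d(x_k)$.

(2) Set $\hat d(x_k):=\theta d(x_k)$, where $\theta$ is the largest number in $(0,1]$ with $\theta\|d(x_k)\|\le\beta\langle x_k\rangle$.

(3) Draw an independent copy $\xi_k$ of $\xi$, and set
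$$\lambda_k:=1+\omega(x_k)\xi_k,\qquad x_{k+1}:=x_k+\lambda_k\hat d(x_k).$$

**Remarks.** (1) The polynomial $\lambda\mapsto\det h'(x_k+\lambda\hat d(x_k))$ is nonzero at $\lambda=0$. Hence all iterates lie in $\Omega$ with probability one.

(2) Step (2) plays the part of the bound $\beta$ in [4]. It does not change the direction, and no merit function is used.

(3) With $\omega\equiv1$ the step lengths are independent and identically distributed. The other choice gives quadratic convergence.

## 3. Newton lines of generic systems

Let $F(X_0,\dots,X_n)$ be the homogeneous map of degree $p$ with $F(1,x)=h(x)$. Put

$$D(X):=\det\frac{\partial F}{\partial(X_1,\dots,X_n)}(X),\qquad S:=\{X\in\mathbb P^n:X_0D(X)=0\}.$$

When $F(X)\ne0$, define

$$E(X):=\{Y:\ F'(X)Y\text{ is a multiple of }F(X)\}.$$

By Euler's identity $F'(X)X=pF(X)$, the space $E(X)$ is the direct sum of the span of $X$ and $\ker F'(X)$. If $X=(1,x)\notin S$, it is spanned by $(1,x)$ and $(0,d(x))$. It then represents the projective closure of the *Newton line* $\{x+\lambda d(x)\}$.

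In this section all coefficients and points are complex.

**Lemma 3.1.** *For generic $h$ the following statements hold.*

(a) *$F$ has finitely many zeros in $\mathbb P^n$, and none lies in $S$.*

(b) *The pairs $(X,K)\in S\times\mathbb P^n$ with $F'(X)K=0$ form a set of dimension at most $n-1$.*

(c) *$D$ does not vanish identically on any line in $\mathbb P^n$.*

(d) *For every $Y\in\mathbb P^n$, the set $\Pi(Y):=\{X:F(X)\ne0,\ Y\in E(X)\}$ has dimension at most $1$.*

**Proof.** Write $e:=p-1\ge2$.

(a), (b) The sets $\{(F,X):F(X)=0\}$ and $\{(F,X,K):F'(X)K=0\}$ are vector bundles over $\mathbb P^n$ and $\mathbb P^n\times\mathbb P^n$. They are irreducible, of dimensions $\dim\mathcal P$ and $\dim\mathcal P+n$. In each, the condition $X_0D(X)=0$ defines a proper closed subset. Both assertions follow from the theorem on the dimension of fibres.

(c) For $r\ge1$, the $r\times r$ matrices whose entries are polynomials in $t$ of degree at most $e$ contain a linear space $\mathcal M_r$ of dimension $re+1$ whose nonzero members have nonzero determinant. To see this, regard $\mathbb C[s]$ as a free module over $\mathbb C[t]$, where $t=s^r$, with basis $1,\dots,s^{r-1}$. Take the matrices of multiplication by the polynomials in $s$ of degree at most $re$. Their entries have degree at most $e$, and multiplication by a nonzero polynomial is injective.

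Fix a line $L$ not contained in $\{X_0=0\}$. After an affine change of variables it is the $x_1$-axis, along which $h'$ is an arbitrary matrix with entries of degree at most $e$. The existence of $\mathcal M_n$ shows that $D|_L\equiv0$ has codimension at least $ne+1$ in $\mathcal P$. This exceeds $2n-2$, the dimension of the set of lines.

The lines in $\{X_0=0\}$ form a set of dimension $2n-4$. Fix one, and choose linear coordinates in which it is parametrized by $(X_1,X_2)$. Then
$$D|_L=\det[\partial_1\gamma,\ \partial_2\gamma,\ A].$$
Here $\gamma=h_p|_L$ is an arbitrary vector of binary forms of degree $p$. Independently, $A$ is an arbitrary $n\times(n-2)$ matrix of binary forms of degree $e$.

If all $2\times2$ minors of $[\partial_1\gamma,\partial_2\gamma]$ vanish, the components of $\gamma$ are proportional. This has codimension $(n-1)p>2n-4$. Otherwise some two rows give a nonzero minor, which settles the case $n=2$. For $n>2$, take $A$ to be zero in those rows and to have its remaining block in $\mathcal M_{n-2}$. It follows that the matrices $A$ with $D|_L\equiv0$ have codimension at least $(n-2)e+1>2n-4$. This proves (c).

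(d) We first show that the $n$-tuples $(G_1,\dots,G_n)$ of forms of degree $e$ that vanish on a common curve have codimension greater than $n$. The counting method is due to Pukhlikov [14].

Suppose that the tuple vanishes on an irreducible curve $T$ spanning a fixed projective subspace $\Lambda$ of dimension $l\ge1$. Let $Z_i:=\Lambda\cap\{G_1=\dots=G_i=0\}$. As $i$ goes from $0$ to $n$, the largest dimension of a component of $Z_i$ containing $T$ drops at most $l-1$ times. So for at least $n-l+1$ indices, $G_i$ vanishes on a component of $Z_{i-1}$ that spans $\Lambda$.

Given $G_1,\dots,G_{i-1}$, there are finitely many such components. No nonzero product $u^{e-1}v$ of linear forms on $\Lambda$ vanishes on one of them, and these products form an algebraic cone of dimension $2l+1$. Each of the indices therefore imposes at least $2l+1$ conditions. Allowing $\Lambda$ to vary leaves a codimension of at least
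$$(n-l+1)(2l+1)-(l+1)(n-l)=(n-l)l+2l+1>n.$$

For fixed $Y$, the linear map $F\mapsto F'(\cdot)Y$ is onto the space of these tuples. Since $Y$ has $n$ parameters, for generic $F$ no tuple $F'(\cdot)Y$ vanishes on a curve.

Now suppose that $\dim\Pi(Y)\ge2$. The set $\Pi(Y)$ is closed in the complement of the finitely many zeros of $F$. A general linear section of it therefore contains an irreducible projective curve $T$. On $T$ we have $F'(X)Y=t(X)F(X)$, where $t$ is regular and homogeneous of degree $-1$. Each $X_it(X)$ is a regular function on $T$, hence constant. Since $T$ is not a point, $t=0$. This contradicts the preceding paragraph. □

By (a) and Bézout's theorem, $h$ has $p^n$ simple zeros in $\mathbb C^n$, and $h_p(v)\ne0$ for $v\ne0$. If $h$ is real and $p$ is odd, at least one zero is real.

We next exclude algebraic sets from which Newton steps cannot escape. Let $q$ and $c$ be homogeneous vector fields on $\mathbb C^n$ of degrees two and three. Call the pair *transitive* if the Euler field $y\mapsto y$, the fields $q$ and $c$, and their iterated Lie brackets span $\mathbb C^n$ at every $y\ne0$. At a simple zero $z$ of $h$, put $A:=h'(z)^{-1}$ and

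$$q_z(y):=\tfrac12h''(z)[Ay,Ay],\qquad c_z(y):=\tfrac16h'''(z)[Ay,Ay,Ay].$$

**Lemma 3.2.** *For generic $h$, the pair $(q_z,c_z)$ is transitive at every zero $z$.*

**Proof.** Failure to span is expressed by determinants that are homogeneous in $y$. Hence the pairs that are not transitive form an algebraic set. We show that this set omits the following pair, which is patterned on Jouanolou's vector field [10]:
$$q=\sum_{j<n}y_j^2\,\partial_{j+1},\qquad c=y_n^3\,\partial_1.$$

If $v=y_n^a\partial_j$ with $j\le n-2$, then $[v,[v,q]]=2y_n^{2a}\partial_{j+1}$. Starting from $c$, we obtain fields $y_n^{a_j}\partial_j$ for all $j<n$. With the Euler field, they span wherever $y_n\ne0$.

The set where spanning fails is invariant under the flow of $q$. Indeed, the derivative of $\det(v_1,\dots,v_n)$ along $q$ is
$$\sum_i\det(v_1,\dots,[q,v_i],\dots,v_n)+(\operatorname{div}q)\det(v_1,\dots,v_n),$$
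so differentiation along $q$ preserves the ideal generated by the determinants. If the first nonzero coordinate of $y$ is $y_j$, with $j<n$, then $y_{j+1},\dots,y_n$ are nonconstant polynomials along the trajectory of $q$ through $y$. That trajectory enters $\{y_n\ne0\}$. Thus the pair is transitive.

The set of pairs $(h,z)$, with $z$ a simple zero of $h$, is irreducible of dimension $\dim\mathcal P$. Transitivity holds for $h(y)=y+q(y)+c(y)$ and $z=0$. It therefore fails only on a subset of smaller dimension, whose projection to $\mathcal P$ is not dense. □

From now on, "generic" means that the conclusions of Lemmas 3.1 and 3.2 hold.

**Proposition 3.1.** *Let $h$ be generic. Let $V\subset\mathbb C^n$ be an irreducible algebraic set of positive dimension that meets $\Omega_{\mathbb C}$. If $x+\lambda d(x)\in V$ for all $x\in V\cap\Omega_{\mathbb C}$ and $\lambda\in\mathbb C$, then $V=\mathbb C^n$.*

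**Proof.** Suppose that $V$ contains no zero of $h$. Then $F$ has no zero on the projective closure of $V$, and it defines a map from this closure to $\mathbb P^{n-1}$. The fibres are finite, because a projective curve meets every hypersurface $\{F_i=0\}$. On the other hand, $d$ is a nonvanishing field tangent to the smooth part of $V\cap\Omega_{\mathbb C}$. Along its trajectories $h$ is only multiplied by $e^{-t}$, so they lie in fibres. This is a contradiction.

Let $z\in V$ be a zero, and use $y=h(x)$ as coordinates near $z$. Let $M$ be the image of the smooth part of $V$ in these coordinates. For $y\in M$ and small $\lambda$, the manifold $M$ contains
$$h(x+\lambda d(x))=(1-\lambda)y+\lambda^2a(y)-\lambda^3b(y)+O(\lambda^4),$$
where $a$ and $b$ are holomorphic fields with
$$a(y)=q_z(y)+O(\|y\|^3),\qquad b(y)=c_z(y)+O(\|y\|^4).$$

The term of first order shows that the Euler field is tangent to $M$. Hence $M$ is locally invariant under dilations, and division by $1-\lambda$ gives another curve in $M$:
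$$y+\lambda^2a(y)+\lambda^3\bigl(a(y)-b(y)\bigr)+O(\lambda^4).$$
It follows that $a$ and $b$ are tangent to $M$, and so are their iterated brackets.

Each bracket of $a$ and $b$ equals the corresponding homogeneous bracket of $q_z$ and $c_z$, plus terms of higher order. By transitivity and compactness of the unit sphere, finitely many of these fields, together with the Euler field, span $\mathbb C^n$ at every small $y\ne0$. Since $M$ contains such points, $\dim V=n$. □

## 4. The points reachable by Newton steps

A *Newton path* of length $j$ is a sequence $x^0,\dots,x^j$ in $\mathbb F^n$ such that, for $i<j$,
$$x^i\in\Omega,\qquad h(x^i)\ne0,\qquad x^{i+1}\in x^i+\mathbb F\,d(x^i).$$
In Sections 4 and 5 we assume that $h$ is generic and that one of the following conditions holds:

$$\mathbb F=\mathbb R\text{ and }p\text{ is odd};\qquad \mathbb F=\mathbb R\text{ and }n\text{ is a power of }2;\qquad \mathbb F=\mathbb C. \tag{4.1}$$

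Over the reals, algebra alone shows only that Newton paths reach some open set. To reach every region we use a cup product argument of the kind introduced by Hopf [8].

Let $a$ generate $H^1(\mathbb{RP}^n;\mathbb Z/2)$. If $A\subset\mathbb{RP}^n$ contains no zero of $F$, let
$$\Gamma(A):=\{Y\in\mathbb{RP}^n:Y\in E(X)\text{ for some }X\in A\}.$$

**Lemma 4.1.** *Let $\mathbb F=\mathbb R$, and let $A$ be compact, semialgebraic and free of zeros of $F$. If $0\le k<n$ and $a^k$ is nonzero on $A$, then $\Gamma(A)$ is compact and semialgebraic, and $a^{k+1}$ is nonzero on $\Gamma(A)$.*

**Proof.** On $A\times\mathbb{RP}^n$, write $a$ and $b$ for the classes coming from the two factors. The vectors $F(X)$ span a line subbundle $\mathcal F$ of the trivial bundle $\mathbb R^n$, with $w_1(\mathcal F)=pa$.

The expression $F'(X)Y$ has degree $p-1$ in $X$ and degree $1$ in $Y$. Taken modulo $F(X)$, it is therefore a section of
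$$W:=(\mathbb R^n/\mathcal F)\otimes\mathcal L,$$
where $\mathcal L$ is a line bundle with $w_1(\mathcal L)=(p-1)a+b$. The zero set $Z$ of this section projects onto $\Gamma(A)$. Hence $\Gamma(A)$ is compact and semialgebraic.

The bundle $W$ has rank $n-1$, and the Whitney formula gives
$$w(W)=\frac{(1+(p-1)a+b)^n}{1+a+b}.$$
For odd $p$, the part of degree $n-1$ is
$$\sum_{j<n}\binom nj b^j(a+b)^{n-1-j}=\frac{a^n+b^n}{a+b},$$
computed in $(\mathbb Z/2)[a,b]$. For even $p$ it is $(a+b)^{n-1}$, which is the same polynomial when $n$ is a power of two. In both cases
$$w_{n-1}(W)=\sum_{i=0}^{n-1}a^ib^{n-1-i}. \tag{4.2}$$

Suppose that $a^{k+1}$ vanishes on $\Gamma(A)$. By triangulation it vanishes on an open neighborhood $U$ of $\Gamma(A)$. Then $b^{k+1}$ vanishes on $A\times U$. The class $w_{n-1}(W)$ vanishes on the complement of $Z$, where $W$ has a nowhere vanishing section. These two open sets cover $A\times\mathbb{RP}^n$, so
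$$w_{n-1}(W)\,b^{k+1}=0.$$
By (4.2), the coefficient of $b^n$ in this product is $a^k|_A\ne0$. This contradicts the Künneth formula. □

**Theorem 4.1.** *Let $h$ be real and generic, and let $p$ be odd or $n$ be a power of two. For every $(x,y)\in\mathbb R^n\times\mathbb R^n$ outside a semialgebraic set of dimension less than $2n$, there is a Newton path of length $n$ from $x$ to $y$.*

**Proof.** Call $Y^0,\dots,Y^j\in\mathbb{RP}^n$ a *chain* if $F(Y^i)\ne0$ and $Y^{i+1}\in E(Y^i)$ for $i<j$. By Lemma 3.1(d), the chains of length $j$ with a given last point form a semialgebraic set of dimension at most $j$. Let $B$ be the set of first points of chains of length at most $n-1$ that end at a zero of $F$. Then $\dim B\le n-1$.

Take $Y^0\notin B$, and set $A_0:=\{Y^0\}$ and $A_{k+1}:=\Gamma(A_k)$. None of $A_0,\dots,A_{n-1}$ contains a zero. By Lemma 4.1, $a^n$ is nonzero on $A_n$. The complement of a point in $\mathbb{RP}^n$ retracts onto a hyperplane, on which $a^n=0$. Hence $A_n=\mathbb{RP}^n$. Thus $Y^0$ is joined to every point by a chain of length $n$.

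Next consider chains of length $n$ with $Y^i\in S$ for some $i<n$, and take the last such $i$. The point $Y^{i+1}$ lies on a line joining $Y^i$ to a point of $\ker F'(Y^i)$. By Lemma 3.1(b), the pair $(Y^i,Y^{i+1})$ ranges over a set of dimension at most $n$. The earlier points contribute at most $i$ dimensions. The later points contribute at most $n-1-i$, since each lies on a line determined by its predecessor. These chains therefore have dimension at most $2n-1$.

Exclude their pairs of endpoints, and exclude the pairs whose first point is in $B$. Every remaining pair of affine points is joined by a chain with $Y^0,\dots,Y^{n-1}\notin S$. Such a chain is a Newton path. □

**Corollary 4.1.** *Let $h$ be generic and let (4.1) hold. For every $x\in\Omega$ with $h(x)\ne0$, the endpoints of Newton paths starting at $x$ are dense in $\mathbb F^n$.*

**Proof.** Let $\Phi_j(\lambda_1,\dots,\lambda_j)$ be the point obtained from $x$ by $j$ Newton steps with complex lengths $\lambda_i$. Restrict $\Phi_j$ to the Zariski open set on which every point visited lies in $\Omega_{\mathbb C}\setminus h^{-1}(0)$. This set contains $0$. Let $V_j$ be the Zariski closure of the image.

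The sets $V_j$ are irreducible, they increase with $j$, and $V_1$ is a line. Hence $V_j=V_{j+1}$ for some $j\ge1$. The Newton lines through a dense subset of $V_j$ then lie in $V_j$. By continuity, so do those through all points of $V_j\cap\Omega_{\mathbb C}$. Proposition 3.1 gives $V_j=\mathbb C^n$.

If $\mathbb F=\mathbb C$, the image of $\Phi_j$ contains a nonempty Zariski open set, and we are done. If $\mathbb F=\mathbb R$, the derivative of $\Phi_j$ has rank $n$ at some real point. Real Newton paths from $x$ therefore reach every point of a nonempty open set $O'$. For any nonempty open set $O$, Theorem 4.1 joins some point of $O'$ to some point of $O$. □

## 5. The behavior at singular points and at infinity

Corollary 4.1 will give a positive probability of success. To obtain probability one, we must prevent the iterates from drifting to places where this probability tends to zero.

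Assume that $h$ has a zero in $\mathbb F^n$. For $x\in\Omega$, let $u(x)$ be the probability that the algorithm started at $x$ converges to a zero. Since $h_p$ has no nontrivial zero, $\omega=1$ outside a bounded set.

**Lemma 5.1.** *Every zero $z\in\mathbb F^n$ has a neighborhood from which the iterates converge to $z$ with probability at least $\frac12$.*

**Proof.** Near $z$ we have $\hat d=d$ and $\|d(x)+x-z\|\le C\|x-z\|^2$. Therefore
$$\|x_{k+1}-z\|\le\bigl(\omega(x_k)|\xi_k|+C(1+|\xi_k|)\|x_k-z\|\bigr)\|x_k-z\|. \tag{5.1}$$
In a ball of small radius $r$ about $z$, the factor in parentheses is at most $\zeta_k:=|\xi_k|+Cr(1+|\xi_k|)$, and $\mathbb E\zeta_k<1$.

The products $\zeta_0\cdots\zeta_{k-1}$ form a nonnegative supermartingale that tends to zero geometrically almost surely. By the maximal inequality they remain below $2$ with probability at least $\frac12$. The ball of radius $r/2$ thus has the required property. □

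Define the continuous function
$$\delta(X):=|D(X)|/\|X\|^{n(p-1)}$$
on projective space, and write $\delta(x):=\delta(1,x)$. For $x\in\Omega$, put
$$X:=(1,x)/\langle x\rangle,\qquad V:=(0,\hat d(x))/\langle x\rangle,\qquad s(x):=\operatorname{dist}(V,\mathbb FX).$$
The quantity $s(x)$ measures the length of the step in projective space. Since $V_0=0$ and $X_0=1/\langle x\rangle$,
$$s(x)\ge\|\hat d(x)\|/\langle x\rangle^2. \tag{5.2}$$

**Lemma 5.2.** *For each $\tau>0$ there is an $\eta>0$ with the following property. If $s(x_0)\ge\tau$ and $\omega(x_0)\ge\tau$, then with probability at least $\eta$ both $|\xi_0|\le1$ and $\delta(x_1)\ge\eta$.*

**Proof.** The triples $(X,V,\omega)$ with $\|X\|=1$, $\|V\|\le\beta$, $\operatorname{dist}(V,\mathbb FX)\ge\tau$ and $\tau\le\omega\le1$ form a compact set. For each triple, Lemma 3.1(c) shows that $\delta(X+(1+\omega\xi)V)>0$ for all but finitely many $\xi$. By continuity, a positive lower bound holds for $\xi$ in some open subset of $\{|\xi|<1\}$ and for all nearby triples. A finite cover gives the result. □

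**Lemma 5.3.** *The function $u$ has a positive lower bound on every bounded subset of $\Omega$.*

**Proof.** Let $x\in\Omega$ with $h(x)\ne0$. By Corollary 4.1, some Newton path leads from $x$ into an open neighborhood furnished by Lemma 5.1. Along this path $\omega>0$, so suitable values $\xi_0,\dots,\xi_{j-1}$ realize it. Nearby values, used from nearby starting points, lead into the same neighborhood. They have positive probability. Together with Lemma 5.1, this bounds $u$ below on compact subsets of $\Omega$.

Now take a bounded subset of $\Omega$, and remove from it the neighborhoods in Lemma 5.1. On the remainder, $\|h\|$ is bounded away from zero. So are $\omega$ and $\|d\|\ge\|h\|/\|h'\|$, and hence so is $s$, by (5.2). By Lemma 5.2, with probability at least $\eta$ the next iterate lies in a fixed bounded part of $\{\delta\ge\eta\}$. The closure of that part is a compact subset of $\Omega$. □

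For large $x$, the Newton direction is usually close to $-x/p$. Accordingly, put
$$m_k:=1-(1+\xi_k)/p,\qquad\mu:=\mathbb E|m_k|\le1-\frac{1-\mathbb E|\xi|}{p}<1.$$

**Lemma 5.4.** *For every $\eta>0$, the function $u$ has a positive lower bound on $\{\delta\ge\eta\}$.*

**Proof.** If $\delta(x)\ge\eta/2$, Cramer's rule gives $\|h'(x)^{-1}\|=O(\langle x\rangle^{1-p})$. The polynomial map $h'(x)x-ph(x)$ has degree at most $p-1$. Hence $\|d(x)+x/p\|\le C$, where $C$ depends only on $h$ and $\eta$. There is thus an $r_0$ such that, whenever $\|x_k\|\ge r_0$ and $\delta(x_k)\ge\eta/2$, we have $\hat d(x_k)=d(x_k)$, $\omega(x_k)=1$ and
$$x_{k+1}=m_kx_k+\lambda_ke_k,\qquad\|e_k\|\le C. \tag{5.3}$$

Let $r$ be large, and suppose that $\delta(x_0)\ge\eta$ and $\|x_0\|>r$. Define
$$M_k:=m_0\cdots m_{k-1},\qquad Z_k:=|M_k|\,\|x_0\|,\qquad T:=\min\{k:Z_k\le r\}.$$
Almost surely the $M_k$ are nonzero and tend to zero, so $T<\infty$.

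If $Z_k$ is in the interval $(2^ir,2^{i+1}r]$, then it is there again $j$ steps later with probability at most $2\mu^j$, by Markov's inequality. The expected number of visits to each such interval is therefore at most $2/(1-\mu)$. Consequently
$$\Sigma:=\sum_{k<T}Z_k^{-1}\qquad\text{satisfies}\qquad\mathbb E\Sigma\le\frac4{(1-\mu)r}.$$
With probability at least $\frac12$, we have $\Sigma\le8/((1-\mu)r)$.

On this event, we show by induction that (5.3) holds for all $k<T$. It holds for $k=0$. Suppose that it holds at all indices below $k$, where $k<T$. Since $|\lambda_j|\le p(1+|m_j|)$,
$$\Bigl\|\frac{x_k}{M_k}-x_0\Bigr\|\le C\|x_0\|\sum_{j<k}\frac{|\lambda_j|}{Z_{j+1}}\le2pC\,\Sigma\,\|x_0\|=O(1/r)\,\|x_0\|.$$
For large $r$ this gives $r/2\le\|x_k\|\le2Z_k$. It also shows that the projective points $(1,x_k)$ and $(1,x_0)$ are within $O(1/r)$ of each other. By uniform continuity, $\delta(x_k)\ge\eta/2$ once $r$ is large enough, independently of $x_0$. The induction is complete.

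Finally, $|m_{T-1}|<1$, so $|\lambda_{T-1}|<2p$. By (5.3),
$$\|x_T\|\le2Z_T+2pC\le2r+2pC.$$
The iterates thus enter a fixed ball with probability at least $\frac12$. The strong Markov property and Lemma 5.3 finish the proof. □

**Lemma 5.5.** *For every $\varepsilon>0$ there are $\rho,\tau>0$ such that, for $x\in\Omega$,*
$$\|x\|\ge\rho\ \text{ and }\ s(x)<\tau\quad\Longrightarrow\quad\|\hat d(x)+x/p\|\le\varepsilon\|x\|.$$

**Proof.** Suppose not. Then the inequality fails along a sequence with $\|x^i\|\to\infty$ and $s(x^i)\to0$. Write $\hat d(x^i)=\theta_id(x^i)$. After passing to a subsequence,
$$x^i/\langle x^i\rangle\to v,\qquad\hat d(x^i)/\langle x^i\rangle\to tv,\qquad\theta_i\to\theta\in[0,1],$$
where $\|v\|=1$ and $t\in\mathbb F$.

Divide the equation $h'(x^i)\hat d(x^i)=-\theta_ih(x^i)$ by $\langle x^i\rangle^p$ and pass to the limit. Euler's identity gives $tp\,h_p(v)=-\theta h_p(v)$. Since $h_p(v)\ne0$, we get $t=-\theta/p$, and so $|t|<\beta$. The bound in step (2) is therefore eventually inactive. Thus $\theta=1$ and $t=-1/p$, a contradiction. □

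## 6. Convergence

**Theorem 6.1.** *Let $n\ge2$ and $p\ge3$, and let one of the conditions (4.1) hold. Let $h\in\mathcal P$ be generic and have a zero in $\mathbb F^n$; a zero always exists if $p$ is odd or $\mathbb F=\mathbb C$. Run the algorithm of Section 2 from any $x_0$ with $\det h'(x_0)\ne0$.*

(1) *With probability one, $x_k$ converges to a zero of $h$.*

(2) *If $h(x_0)\ne0$, every zero of $h$ in $\mathbb F^n$ is the limit with positive probability.*

(3) *Almost surely, the convergence is at least R-linear. It is R-quadratic if $\omega=\min\{1,\|h\|\}$.*

*The exceptional set of systems does not depend on $x_0$, $\beta$ or the law of $\xi$.*

**Proof.** (1) Choose $\varepsilon>0$ with $\mu+\varepsilon\,\mathbb E|1+\xi|<1$. Take $\rho$ and $\tau\le1$ from Lemma 5.5, and enlarge $\rho$ so that $\omega(x)=1$ for $\|x\|\ge\rho$. By Lemmas 5.2, 5.3 and 5.4, $u$ has a positive lower bound on
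$$G:=\{x\in\Omega:\|x\|\le\rho\ \text{ or }\ s(x)\ge\tau\}.$$

By the Markov property, $u(x_k)$ is the conditional probability of convergence to a zero, given the first $k$ steps. Lévy's zero–one law shows that $u(x_k)\to0$ almost surely on the event of failure. On that event the iterates eventually stay outside $G$. Lemma 5.5 then gives, for all large $k$,
$$\rho<\|x_{k+1}\|\le\bigl(|m_k|+\varepsilon|1+\xi_k|\bigr)\|x_k\|.$$
The factors in parentheses are positive, independent and identically distributed, with mean less than one. Their products tend to zero almost surely. Failure therefore has probability zero.

(2) By Corollary 4.1, the iterates enter any given open set with positive probability. Apply this to the neighborhood in Lemma 5.1.

(3) Let $z$ be the limit and $\epsilon_k:=\|x_k-z\|$. For large $k$, (5.1) gives $\epsilon_{k+1}\le\zeta_k\epsilon_k$, so the convergence is R-linear.

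Since $\mathbb E|\xi|<\infty$, almost surely $|\xi_k|\le k$ for all large $k$. If $\omega=\min\{1,\|h\|\}$, then (5.1) yields $\epsilon_{k+1}\le C'k\epsilon_k^2$ for large $k$. The numbers $t_k:=2C'k\epsilon_k$ tend to zero and eventually satisfy $t_{k+1}\le t_k^2$. This proves R-quadratic convergence. □

Used as a first phase, the iteration removes the two unwanted outcomes from the theory of [4] for a class of problems (1.1). Let $\phi(x):=\|(g(x)_+,h(x))\|$.

**Corollary 6.1.** *Let $f$ be continuously differentiable, with $f\ge\underline f$. Let (1.1) have $m$ constraints, $2\le m\le n$, given by polynomials of odd degree $p\ge3$. Fix a starting point. For generic constraints there is an $\varepsilon_0>0$ such that the following holds whenever $0<\varepsilon<\varepsilon_0$.*

*Apply the algorithm of Section 2 to $g=0$, $h=0$ in the first $m$ variables, with the others held fixed. Almost surely it reaches a point $\hat x$ with $\phi(\hat x)\le\varepsilon/2$. Start the algorithm of [4] at $\hat x$, with the Euclidean norm and a penalty parameter $\alpha_0>2(f(\hat x)-\underline f)/\varepsilon$. If its iterates are bounded, then it stops at a Kuhn–Tucker point or has one as a cluster point.*

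**Proof.** The restricted system is generic, and its Jacobian is generically nonsingular at the given starting point. Theorem 6.1 therefore provides $\hat x$.

For generic constraints, zero is a regular value of every subfamily of them. Hence the Mangasarian–Fromovitz condition holds at all feasible points. The function $\phi^2$ is continuously differentiable and semialgebraic, so it has finitely many critical values. Choose $\varepsilon_0$ so that $\phi$ has no stationary point with $0<\phi<\varepsilon_0$.

In the algorithm of [4], the parameters $\alpha_i$ do not decrease, and step $i$ decreases $f+\alpha_{i+1}\phi$. Thus $\phi(x_i)+(f(x_i)-\underline f)/\alpha_i$ does not increase, and $\phi(x_i)\le\varepsilon$ for all $i$. Of the three outcomes of [4, Corollary 6.3], recalled in Section 1, only the first remains. The same is true on finite termination, where [4, Lemma 2.2] gives a Kuhn–Tucker point or an infeasible stationary point. □

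## 7. Two examples

The first example shows that the usual step length rules fail on open sets of the systems covered by Theorem 6.1. The second shows that the condition (4.1) cannot be dropped.

**Example 7.1.** Let $p$ be odd and $\ell>0$. Every $h\in\mathcal P$ close enough to $(x_1^2+1,x_2,\dots,x_n)$ has no zero in the ball of radius $2$. It also satisfies $\|h(0)\|<2$, and $\|h(x)\|>2$ for $2\le\|x\|\le2+\ell$. A method that starts near the origin and decreases $\|h\|$ by steps of length at most $\ell$ never leaves the ball. This includes the method of [4] with $f=0$ and step lengths at most one.

Similarly, unit Newton steps for $(x_1^3-2x_1+2,x_2,\dots,x_n)$ have the attracting cycle formed by $0$ and $(1,0,\dots,0)$. A neighborhood of this cycle traps the iterates for all nearby $h$, and for all step lengths in a small interval about $1$. Noise of small bounded support is therefore not enough.

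For generic $h$ in either of these open sets, the algorithm of Section 2 converges almost surely.

**Example 7.2.** We construct a system of even degree for which the Newton lines themselves are trapped.

**Theorem 7.1.** *Let $n=7$ and let $p$ be even and sufficiently large. There is a nonempty open set of real $h\in\mathcal P$ with the following properties. The system has a simple real zero. There is a nonempty open set of starting points from which no sequence of Newton steps, with any real step lengths, has a zero as a cluster point.*

**Proof.** We first construct two smooth maps on $S^3$. The first is an even submersion $\pi:S^3\to S^2$. The second is an odd map $M:S^3\to S^3$ whose derivative along unit tangents to the fibres of $\pi$ has norm less than one.

For $v=(z_1,z_2)\in S^3\subset\mathbb C^2$, let $\Psi(v)$ be the normalization of
$$v+\epsilon\,(z_1^4+z_2^6)(-\bar z_2,\bar z_1).$$
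For small $\epsilon>0$, $\Psi$ is an odd diffeomorphism. Let $\pi$ be $\Psi^{-1}$ followed by the Hopf map. Its fibres are the curves $s\mapsto\Psi(e^{is}v)$.

Before normalization, such a curve has a component along $v$ of frequency $1$. It also has a nonzero orthogonal component with frequencies $3$ and $5$. It therefore spans $\mathbb R^4$ and is not a great circle. Since it is symmetric under the antipodal map, its length exceeds $2\pi$.

Let $\nu(v)$ be the speed of this curve at $s=0$, and let $\bar\nu(v)>1$ be the mean of $\nu$ over the circle $\{e^{is}v\}$. Let $\chi$ be the smooth function with mean zero on each such circle and with
$$\frac{d}{ds}\chi(e^{is}v)=\frac{\nu(e^{is}v)}{\bar\nu(v)}-1.$$
It is even, because $\nu$ is. Set $M(\Psi(v)):=e^{i\chi(v)}v$. Then $M$ is odd, and its derivative with respect to arc length along a fibre has norm $1/\bar\nu<1$.

Identify $\mathbb C^2$ with the quaternions $\mathbb H$, and write points of $\mathbb R^8$ as $X=(v,w)\in\mathbb H^2$. On the cone $T:=\{|w|\le2|v|,\ v\ne0\}$, define the even map
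$$G(v,w):=\bigl(\pi(v/|v|),\ M(v/|v|)\,w/|v|\bigr)\in\mathbb R^3\times\mathbb H=\mathbb R^7.$$
For a map $F=(F^{(1)},F^{(2)})$ into $\mathbb R^3\times\mathbb H$, put $\psi_F:=\|F^{(2)}\|^2/\|F^{(1)}\|^2$. Thus $\psi_G=|w|^2/|v|^2$.

For any $F$, the space $E(X)$ is the kernel of the derivative of $F/\|F\|$ at $X$. For $G$, this derivative has rank six. When $|v|=1$, its kernel is spanned by $X$ and $K:=(t,-\kappa w)$. Here $t$ is a unit tangent to the fibre of $\pi$ at $v$, and $\kappa:=M^{-1}\partial_tM$ is a pure imaginary quaternion with $|\kappa|<1$. It follows that
$$\psi_G(X\cos\theta+K\sin\theta)=\psi_G(X)\bigl(1-(1-|\kappa|^2)\sin^2\theta\bigr). \tag{7.1}$$

Extend $G$ from $T\cap S^7$ to a smooth even map on $S^7$ with a nondegenerate zero outside $T$ and outside $\{X_0=0\}$. Approximate this extension in the $C^2$ norm by even polynomials. Multiplying monomials by powers of $\|X\|^2$ makes the approximation homogeneous of any large even degree $p$. Thus the maps $F$ of degree $p$ within a prescribed small $C^2$ distance of $G$ on $S^7$ form a nonempty open set. Each has a simple real zero with $X_0\ne0$.

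For such an $F$, let $R:=\{X\in T:\psi_F(X)\le1\}$. This set contains no zero, and its image in $\mathbb{RP}^7$ is compact with nonempty interior. For $X\in R$, normalized by $|v|=1$, the space $E(X)$ is spanned by $X$ and a vector $K_F$ uniformly close to $K$. By (7.1), the points $X_\theta:=X\cos\theta+K_F\sin\theta$ remain in $T$.

The function $\psi_F$ depends only on $F/\|F\|$. Hence $\psi_F(X_\theta)-\psi_F(X)$ and its derivative in $\theta$ vanish wherever $\sin\theta=0$. This function is $C^2$-close to its counterpart in (7.1). Therefore
$$\psi_F(X_\theta)\le\psi_F(X)-\bigl(c\,\psi_G(X)-\varepsilon\bigr)\sin^2\theta,$$
where $c:=1-\max|\kappa|^2>0$ and $\varepsilon$ is as small as we wish.

If $\psi_G(X)\ge\frac12$, the right side is at most $\psi_F(X)\le1$. If $\psi_G(X)\le\frac12$, it is less than $1$ because $F$ is close to $G$. Thus $R$ contains the Newton line through each of its points, and iterates that start in $R$ stay there. □

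Several cases remain outside our results. For $p=2$, the line through two zeros is invariant under Newton steps, so Proposition 3.1 fails. The theorem does not cover structured families, such as the Kuhn–Tucker equations of (1.1), or step lengths that are required to be positive. The time needed to reach a neighborhood of a solution is also open, and it may be very long when the noise is small.
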